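\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newcommand{\s}{\hspace*{3ex}}
\newcommand{\ques}{\par\smallskip\noindent\textbf{Q}: }
\newcommand{\ans}{\par\noindent\textbf{A}: }
\newenvironment{code}{\begin{list}{}{\setlength{\itemsep}{0pt}}}{\end{list}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\begin{document}

\title[Layered Perfect Sampling of Massless Gradient Fields]
{Layered Perfect Sampling of Massless Gradient Fields\\
with Even Uniformly Convex Potentials and Zero Tilt\\
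(with a primer on finitary codings)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article shows that a massless lattice field with anharmonic
springs can be sampled perfectly in infinite volume.  Let $V$ be an
even $C^2$ potential on $\R^q$ whose Hessian lies between two positive
multiples of the identity.  We prove that for every $d\geq2$ the
nearest-neighbor gradient field on $\Z^d$ with potential $V$ and zero
tilt is a finitary factor of an i.i.d.\ field.  That is, one
translation-invariant rule finds the exact value of each height
difference after reading the random inputs at finitely many sites.

The method is to cut the distribution into layers, as is done for the
normal distribution in Wilson's multishift coupler, but at infinitely
many spatial scales at once.  Symmetry lets us sample the layers
locally, and the layers then screen each site from distant ones.  No
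monotonicity or small parameter is needed.  We give no upper bound on
the tail of the coding radius $R$, but we show that $R^d\log(2+R)$ has
infinite mean for every finitary coding of these fields.
\end{abstract}

\maketitle
\tableofcontents

\section{Primer on Finitary Codings}

\subsection{Perfect sampling in infinite volume}

No algorithm can write down a random field on all of $\Z^d$.  It may
still be able to report the exact value at any requested site, in such
a way that all of its answers belong to one sample.  Finitary codings
make this precise.

For $x\in\Z^d$ we write $|x|$ for the sup norm, and we let
$Q(x,r)=\{y\in\Z^d:|y-x|\leq r\}$.  Give each site an independent
uniform \emph{label} in $[0,1]$, from which we can extract countably
many independent random variables.  A measurable function $Z$ of the
labels is \emph{finitary} if there are events $E_r$ and variables
$Z_r$, depending only on the labels in $Q(0,r)$, such that
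\[
 \Pr\Big[\bigcup_r E_r\Big]=1
 \qquad\text{and}\qquad Z=Z_r\ \text{ a.s.\ on } E_r .
\]
The first $r$ for which $E_r$ occurs is the \emph{coding radius} $R$.
We call $Z$ \emph{approximable} if for every $\varepsilon>0$ the same
holds with $|Z-Z_r|\leq\varepsilon$ in place of $Z=Z_r$.  Note that
this error bound is certain, and not just likely.

A \emph{finitary coding} of a distribution on fields is a function of
the labels which commutes with translations, has that distribution,
and is finitary at each site.

\subsection{Massless fields with anharmonic springs}

Put a height $\phi(x)\in\R^q$ at each site.  For an edge
$e=(x,x+e_i)$ let $\nabla\phi(e)=\phi(x+e_i)-\phi(x)$.  Each edge is a
spring with energy $V(\nabla\phi(e))$.  We assume throughout that
\begin{equation}\label{eq:V}
 V\in C^2(\R^q),\qquad V(-t)=V(t),\qquad I\leq D^2V\leq\Lambda I
\end{equation}
for some $\Lambda<\infty$.  (Any positive lower bound can be made $1$
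by rescaling $\phi$.)  Tie the heights outside $Q(0,n)$ to zero, and
give the others the density proportional to $e^{-H(\phi)}$, where $H$
is the total energy of the springs that touch $Q(0,n)$.  Let $\mu_n$
be the distribution of $\nabla\phi$.

For quadratic $V$ this is the massless free field, or autonormal
distribution, which \citet{wilson} sampled perfectly on finite graphs.
For other $V$ it is known as the anharmonic crystal, or the
Ginzburg--Landau $\nabla\phi$ model.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $q\geq1$, and let $V$ satisfy \eqref{eq:V}.
\begin{enumerate}
\item[(a)] The measures $\mu_n$ converge weakly to a limit $\mu$, and
$\mu$ has a finitary coding.
\item[(b)] Every finitary coding of $\mu$ has
$\E[R^d\log(2+R)]=\infty$.
\end{enumerate}
\end{theorem}

The limit is a Gibbs measure with mean zero and finite variance, and
by (a) it is ergodic.  So for $q=1$ it is the zero-tilt state of
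\citet{funaki-spohn}.

\subsection{Questions and answers}

\ques Why not run coupling from the past in a large box, from all
boundary conditions?
\ans
The copies would not coalesce.  A boundary condition can tilt the
field at the origin however large the box is.  We must somehow rule
out such boundary conditions without looking at them.

\ques Why sample the gradients rather than the heights?
\ans
For $d=2$ the heights have no limit.  For $d\geq3$ they do, but
raising all of $Q(0,n)$ by a constant costs only $O(n^{d-2})$ in
relative entropy.  In a finitarily coded field such a deviation has a
cost proportional to the volume \citep{marton-shields,vdb-steif}.

\ques What is the role of evenness and zero tilt?
\ans
They make the field symmetric under $\phi\mapsto-\phi$.  The first
stage of the sampler observes only even functions of $\phi$, so it
cannot move the mean of $\phi$.  See \eqref{eq:Nbound}.

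\ques Is the sampler practical?
\ans
No.  The theorem asserts that a coding exists, and the scales in its
construction grow very quickly.

\subsection{Historical remarks and further reading}

Coupling from the past is due to \citet{propp-wilson}.
\Citet{vdb-steif} used it to show that the plus state of the Ising
model has a finitary coding when the Gibbs measure is unique, and they
showed that it has none otherwise.  Codings were later found for
high-noise fields \citep{haggstrom-steif}, under spatial mixing
conditions \citep{spinka}, and for monotone models of infinite range
\citep{harel-spinka}.  \citet{cgt} relate finitary codings to
concentration inequalities.

Two earlier works are closest to ours.  \citet{ray-spinka} discovered
that the gradient of a field can have a finitary coding when the field
itself has none.  Their examples, such as the low-temperature Ising
and Potts models, are discrete and are handled through cluster
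representations.  \citet{faipeur} treats massive Gaussian fields with
weak interaction by coupling from the past, and obtains a finitary
coding for a truncated version.  We know of no earlier finitary coding
of an anharmonic massless field with continuous spins.

Several of our tools are borrowed.  Layers come from slice sampling
and from \citet{wilson}.  The flow in \sref{flow} is the transport map
of \citet{kim-milman}, and a stochastic relative of it was used by
\citet{nam-sly-zhang} to build factors of i.i.d.\ on trees.  Energy
estimates for the difference of two coupled gradient fields go back to
\citet{funaki-spohn}.  That fixing block averages produces exponential
decay is familiar from block-spin renormalization and from
\citet{malqvist-peterseim}, and \sref{hole} adapts the hole-filling
argument of \citet{widman}.  The coupler in \sref{poisson} appears in
\citet{li-elgamal}; see also \citet{angel-spinka}.

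\section{Layering at Every Scale}

\subsection{Introduction}

If $N$ is a seminorm, then
\[
 e^{-N(\phi)^2/2}=\int_0^\infty \mathbf 1\{N(\phi)\leq a\}\,
 a e^{-a^2/2}\,da .
\]
In one dimension this writes the normal density as a stack of
rectangles.  For each cube $B$ in a hierarchy of cubes we will borrow
a small quadratic term $N_B^2/2$ from the energy and layer it in this
way.  The seminorm $N_B$ measures the coarse shape of $\phi$ in $B$.
Once we have chosen a layer, this shape obeys a hard bound that
nothing outside $B$ can override.

We sample the layers first and then the binary digits of the
gradients.  One estimate, Claim~\ref{cl:screen}, shows that each of
these stages can be carried out locally.

Write $\cD_S(\phi)=\sum_{e\subset S}|\nabla\phi(e)|^2$ and
$\cD=\cD_{\Z^d}$.  We use two facts from \citet{brascamp-lieb}.
Marginals of log-concave measures are log-concave.  And reweighting a
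Gaussian measure by a log-concave function does not increase the
centered absolute moments, of any order at least $1$, of a linear
functional.  In particular $\nabla\phi(e)$ has Gaussian tails under
$\mu_n$, uniformly in $n$ and $e$.

\subsection{Three couplings}

\subsubsection{A flow from the normal distribution}\label{sec:flow}

Let $X\in\R^p$ be a linear image of a random vector whose density is a
Gaussian density times a log-concave function.  For $s\geq0$ and
$y\in\R^p$, let $v_s(y)$ be the mean of $X$ after its distribution is
reweighted by $\exp(-\frac12|y-sX|^2)$.  Given $G\in\R^p$, solve
\begin{equation}\label{eq:flow}
 \dot y(s)=v_s(y(s)),\qquad y(0)=G .
\end{equation}

\begin{claim}\label{cl:flow}
The limit $T(G)=\lim_{s\to\infty}y(s)/s$ exists for every $G$ and is
continuous in $G$.  If $G$ is standard normal, then $T(G)$ is
distributed as $X$.
\end{claim}

\begin{proof}
The Jacobian of $v_s$ is $s\Sigma$, where the reweighted covariance
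$\Sigma$ is bounded by a constant and also by $s^{-2}I$.  So
\eqref{eq:flow} has a unique global solution.  The distance between
two solutions, divided by $s$, is nonincreasing.  Hence the maps
$G\mapsto y(s)/s$ for $s\geq1$ share a Lipschitz constant.

Let $G$ be standard normal and independent of $X$, and put
$Y_s=sX+G$.  Then $v_s(Y_s)=\E[X\mid Y_s]$, so the distribution of
$Y_s$ solves the continuity equation for the Lipschitz field $v_s$.
By uniqueness, $y(s)$ is distributed as $Y_s$.  The derivative of
$y(s)/s$ is therefore distributed as $-s^{-2}\E[G\mid Y_s]$, whose
expected norm is integrable on $[1,\infty)$.  So $y(s)/s$ converges
for almost every $G$, to a limit distributed as $X$.  The common
Lipschitz constant gives the rest.
\end{proof}

\subsubsection{The optimal coupling}

Two densities with finite variance on a Euclidean space have a unique
coupling $(\Phi,\Phi')$ minimizing $\E|\Phi-\Phi'|^2$.  It has the
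form $\Phi'=\tau(\Phi)$ with $\tau$ the gradient of a convex function.
It depends continuously on the two distributions, for weak convergence
together with convergence of second moments \citep{villani}.  Suppose
that the densities are $e^{-W}$ and $e^{-W'}$, with $W,W'\in C^{1,1}$
having Hessians between two positive multiples of $I$.  Then $\tau$
and $\tau^{-1}$ are Lipschitz, by the contraction theorem of
\citet{caffarelli}; for this form of it see \citet{cfj}.

\begin{claim}\label{cl:ot}
Let $F,F'$ be $C^2$ functions with Hessians between two positive
multiples of $I$.  Let $\Psi=\sum_K\Psi_K\circ\pi_K$, where the
$\pi_K$ are the orthogonal projections onto mutually orthogonal
subspaces, and each $\Psi_K$ is a lower semicontinuous convex function
from its subspace to $(-\infty,\infty]$ that is finite on some open
set.  Couple the densities proportional to $e^{-F-\Psi}$ and
$e^{-F'-\Psi}$ optimally.  Then
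\[
 \E\big\langle \sA(\Phi-\Phi'),\,\nabla F(\Phi)-\nabla F'(\Phi')
 \big\rangle\leq0
\]
for every symmetric $\sA\geq0$ such that $\pi_K\sA=w_K\pi_K$ for some
numbers $w_K\geq0$.
\end{claim}

\begin{proof}
Suppose first that each $\Psi_K$ has a Lipschitz gradient, and put
$W=F+\Psi$ and $W'=F'+\Psi$.  Integrate by parts with the vector field
$\sA(x-\tau x)$ under $e^{-W}$, and with $\sA(x-\tau^{-1}x)$ under
$e^{-W'}$.  Adding the results gives
\[
 \E\langle \sA(\Phi-\Phi'),\nabla W(\Phi)-\nabla W'(\Phi')\rangle
 =\E\operatorname{tr}\big[\sA\big(2I-D\tau-(D\tau)^{-1}\big)\big].
\]
This is at most $0$, since $D\tau$ is symmetric and positive definite.
The contribution of $\Psi_K$ to the left side is
\[
 w_K\,\E\langle\pi_K\Phi-\pi_K\Phi',\,
 \nabla\Psi_K(\pi_K\Phi)-\nabla\Psi_K(\pi_K\Phi')\rangle\geq0,
\]
so we may drop it.

In general, replace each $\Psi_K$ by its Moreau envelopes, which are
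convex, have Lipschitz gradients, and increase to $\Psi_K$.  The
densities converge under a common Gaussian bound.  So the optimal
couplings converge, and the inequality passes to the limit.
\end{proof}

We will need the fact that a single coupling serves for every $\sA$.

\subsubsection{A multiparameter coupler}\label{sec:poisson}

Let $p_\beta(x)>0$ be unnormalized densities on $\R^p$, jointly
continuous in $x$ and a finite-dimensional parameter $\beta$.  Assume
that each $\beta$ has a neighborhood on which the densities have a
common integrable upper bound $p^*$.
\begin{code}
\item Random variables:
\item\s $\{(x_i,t_i)\}:=$ a unit-rate Poisson process on
 $\R^p\times(0,\infty)$
\item Mapping:
\item\s $f(\beta):=$ the $x_i$ for which $t_i/p_\beta(x_i)$ is smallest
\end{code}

\begin{claim}\label{cl:poisson}
For each $\beta$, the point $f(\beta)$ has density proportional to
$p_\beta$, and almost surely $f$ is constant near $\beta$.
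\end{claim}

\begin{proof}
The points $(x_i,t_i/p_\beta(x_i))$ form a Poisson process of
intensity $p_\beta(x)\,dx\,dt$.  So the minimizer is a.s.\ unique and
has the stated distribution.  For each $M$ only finitely many points
have $t_i\leq Mp^*(x_i)$.  Near $\beta$ we are therefore minimizing
over finitely many continuous functions.
\end{proof}

\subsection{Cubes and cells}\label{sec:cubes}

We will choose integers $L_1<L_2<\cdots$ one after another.  For each
$k$, independently, give the sites i.i.d.\ uniform marks.  Declare $o$
to be a \emph{center} of level $k$ if no such center within distance
$10L_k$ has a smaller mark.  Only finitely many chains of nearby sites
with decreasing marks start at $o$, so this rule is well defined and
finitary.  The \emph{cubes of level $k$} are the sets $Q(o,L_k)$ for
these centers $o$.  We call the collection of all cubes the
\emph{geometry}.

Let $\cP_0$ be the partition of $\Z^d$ into singletons.  To get
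$\cP_k$, merge for each cube of level $k$ all the cells of $\cP_{k-1}$
that meet it.  Put $D_0=1$ and $D_k=3L_k$, and take
$L_k\geq2D_{k-1}$.  By induction the cells of $\cP_k$ are connected
and have diameter at most $D_k$, and two cells newly formed at level
$k$ are never adjacent.  The \emph{root} of a cell is its
lexicographically first site.

Now fix a cube $B$ of level $k$ with center $o$, and write
\[
 L=L_k,\qquad D=D_{k-1},\qquad \ell=\lfloor L/\log^2L\rfloor .
\]
The letter $C$ will denote constants that depend only on $d$, $q$,
$\Lambda$ and $D$.  Finitely many times we will ask that $L$ be large
in terms of $k$ and these constants.  This is how $L_k$ is chosen.

The cells of $\cP_{k-1}$ are the \emph{small cells}.  Let $U$ be the
union of the small cells contained in $Q(o,L-1)$, and let
$\partial U\subset B$ be the set of sites outside $U$ that are
adjacent to it.  For a function $f$, let $\bar f(x)$ be the value of
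$f$ at the root of the small cell of $x$.  We call $f$ a \emph{step
function} if $f=\bar f$.

Let $J$ be the set of $z\in o+10\ell\,\Z^d$ with $Q(z,2\ell)\subset B$.
The sets $Q(z,12\ell)$, $z\in J$, cover $B$ with bounded overlap.  For
$z\in J$, let $b_z$ be the step function that agrees with
$(1-|x-z|/\ell)_+$ at the roots.  These bumps have disjoint supports,
contained in the sets $Q(z,\ell+D)\subset U$.  They satisfy
$|\nabla b_z|\leq C/\ell$, and both $\sum b_z$ and $\sum b_z^2$ are of
order $\ell^d$.  Put
\[
 m_z(f)=\sum_x b_z(x)\bar f(x)\Big/\sum_x b_z(x).
\]
This is a convex combination of values of $f$ at roots in $Q(z,\ell)$,
with weights at most $C\ell^{-d}$.

We use such averages through the Poincar\'e inequality.  Let
$Q=Q(x,r)$, let $f_Q$ be the mean of $f$ on $Q$, and let $m(f)$ be a
convex combination of values in $Q$ with weights at most $t$.  Then
\begin{equation}\label{eq:poincare}
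 t^{-1}|m(f)-f_Q|^2\leq\sum_Q|f-f_Q|^2\leq Cr^2\,\cD_Q(f).
\end{equation}

Finally, $B$ \emph{shelters} the site $v$ if $|v-o|\leq L/2$ and
$|v-z|\geq3\ell$ for all $z\in J$.  The centers of level $k$ have
density at least $(20L+1)^{-d}$.  So a given site is sheltered at
level $k$ with probability at least some $c(d)>0$, independently for
different $k$.  Almost surely every site is sheltered at infinitely
many levels.  In particular every edge eventually lies inside a cell.

\subsection{The layers}\label{sec:layers}

The seminorm of the cube $B$ is defined by
\begin{equation}\label{eq:N}
 N_B(\phi)^2=\frac{L^{d-2}}{(\log L)^{4d+1}}
 \sum_{z\in J}|m_z(\phi)-m_o(\phi)|^2
 +\frac1{L^{d+2}}\sum_{x\in\partial U}|\phi(x)-m_o(\phi)|^2 .
\end{equation}

\begin{claim}\label{cl:N}
If $L$ is large, then $N_B^2=\sum_i\lambda_i^2$ for real linear
functionals $\lambda_i$ such that $\lambda_i^2\leq t_i\cD_B$ and
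$\sum_it_i\leq2^{-k-1}$.  Moreover $N_B$ does not involve the heights
in $Q(o',L_j-1)$ for any center $o'$ of level $j<k$.
\end{claim}

\begin{proof}
By \eqref{eq:poincare} on $B$ we have
$|m_z-m_o|^2\leq CL^{2-d}(\log L)^{2d}\cD_B$, and
$|J|\leq C(\log L)^{2d}$.  Summing along paths gives
$|\phi(x)-m_o|^2\leq CL\,\cD_B$, and $|\partial U|\leq CL^d$.  So
$\sum t_i\leq C/\log L$.

Every site used in \eqref{eq:N} is the root of a small cell or belongs
to $\partial U$.  In both cases it has a neighbor in another small
cell.  A site of $Q(o',L_j-1)$ has no such neighbor.
\end{proof}

Take the field independent of the geometry, and give each cube the
\emph{layer}
\[
 A_B=\sqrt{N_B(\phi)^2+2\xi_B},
\]
where the $\xi_B$ are independent exponentials of mean $1$.  In the
volume $Q(0,n)$ we use only the cubes and edges contained in $Q(0,n)$.
Given the geometry, $(\phi,A)$ then has density proportional to
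\begin{equation}\label{eq:joint}
 \exp\Big(-H(\phi)+\tfrac12\sum_BN_B(\phi)^2\Big)
 \prod_B\mathbf 1\{N_B(\phi)\leq A_B\}\,A_Be^{-A_B^2/2}.
\end{equation}
Cubes of one level are disjoint, so $\sum_BN_B^2\leq\frac12\cD$.  Hence
\eqref{eq:joint} is the Gaussian
$\exp(-\frac14\cD(\phi)-\frac12|A|^2)$ times a log-concave function.

We reveal $(\phi,A)$ in stages $m=0,1,2,\ldots$.  Stage $m$ concerns
a vector $X=(X_j)$ of \emph{coordinates}.
\begin{itemize}
\item At stage $0$ the coordinates are the layers $A_B$.
\item At stage $m\geq1$ they are the $q$ components of
$\nabla\phi(e)$, for all edges $e$ inside cells of $\cP_m$.
\end{itemize}
The \emph{record} of stage $m$ consists of the integers
$\lceil2^mX_j\rceil$.  We say that a coordinate lies in a set if its
cube or edge does.

Let $\Xi_m$ consist of the geometry and the records of the stages
before $m$.  A \emph{system} at stage $m$ is the distribution
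\eqref{eq:joint}, for some $n$ and some geometry, conditioned on a
value of those records that has positive probability.  We also allow
translates.  The conditioning restricts \eqref{eq:joint} to a convex
set, so Claim~\ref{cl:flow} gives each system a map $T$ that samples
its vector $X$.

The \emph{view} from a cube $B$ of level $k$ consists of the centers
of levels at most $k$ in $Q(o,2L)$, and the recorded integers of the
coordinates lying in $B$.  It determines the small cells that meet
$B$, the coordinates that lie in $B$, and the seminorms of the cubes
in $B$.  There are countably many possible views.  At stage $0$ every
cube is \emph{good}.  At stage $m\geq1$ the cube $B$ is good if $k>m$
and $\lceil A_B\rceil\leq k$.

\subsection{Screening}

\begin{claim}\label{cl:screen}
Let $L_k$ be large.  Consider two systems at the same stage, with maps
$T$ and $T'$.  Suppose that both contain the good cube $B$ of level
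$k$ and have the same view from it.  If $G_j=G'_j$ for all coordinates
lying in $B$, and $B$ shelters $v$, then
\[
 |T_j(G)-T'_j(G')|\leq1/k
\]
for every coordinate $j$ that lies in the small cell of $v$.
\end{claim}

Nothing is assumed about $G$ and $G'$ outside $B$.  The proof occupies
the rest of this section.

\subsubsection{Coupling the two systems}

Let $y(s)$ and $y'(s)$ be the two solutions of \eqref{eq:flow}.  Let
$\nu_s$ be the first system reweighted by
$\exp(-\frac12|y(s)-sX|^2)$, so that $\dot y(s)=\nu_s(X)$.  Define
$\nu'_s$ likewise.  We claim that
\begin{equation}\label{eq:Nbound}
 \nu_s(N_B^2)\leq k^2\qquad\text{and}\qquad\nu'_s(N_B^2)\leq k^2 .
\end{equation}
At a stage $m\geq1$ this holds because $N_B\leq A_B\leq k$.  At stage
$0$ the reweighting involves only the layers.  The density of $\phi$
is then $e^{-\cD/4}$ times an \emph{even} log-concave function,
whatever $y(s)$ may be.  So each $\lambda_i$ in Claim~\ref{cl:N} has
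mean zero and variance at most $2t_i$, and $\nu_s(N_B^2)\leq1$.

Call the following variables \emph{frozen}: the heights outside $U$,
the averages $m_z(\phi)$ for $z\in J$, and the layers of the cubes not
contained in $U$.  By Claim~\ref{cl:N} they determine the factors of
\eqref{eq:joint} belonging to all cubes of level $k$ or more.  Each
cube of lower level, and each edge used at this or an earlier stage,
lies in a single small cell.  So it is either inside $U$ or disjoint
from $U$.

Given the frozen variables, $(\phi,A)$ ranges over a translate of
\[
 \cT=\big\{(f,\alpha):\ f=0\text{ off }U,\quad
 m_z(f)=0\text{ for }z\in J,\quad
 \alpha=(\alpha_{B'})_{B'\subset U}\big\}.
\]
Its density under $\nu_s$ is proportional to $e^{-F-\Psi}$, where
\[
 F=\sum_{e\cap U\neq\emptyset}V(\nabla\phi(e))
 +\frac12\sum_{B'\subset U}\big(A_{B'}^2-N_{B'}(\phi)^2\big)
 +\frac12\sum_{j\text{ in }U}(y_j(s)-sX_j)^2 .
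\]
The convex function $\Psi$ collects the terms $-\log A_{B'}$, the
constraints $N_{B'}\leq A_{B'}$, and the (closed) constraints from the
records.  It is a sum over the small cells $K\subset U$, and the term
for $K$ involves only the \emph{internal} variables of $K$, namely
$\phi-\bar\phi$ on $K$ and the layers of the cubes in $K$.  The two
systems have the same $\Psi$, because they have the same view.  Give
$\cT$ the Euclidean norm whose square is
\[
 \sum_x|\bar f(x)|^2+\sum_x|f(x)-\bar f(x)|^2+\sum_{B'}\alpha_{B'}^2 .
\]
The internal variables of different cells then span orthogonal
subspaces of $\cT$.

We now couple $\nu_s$ with $\nu'_s$.  Draw the two sets of frozen
variables independently.  Subtract a constant from each field so that
$m_o(\phi)=m_o(\phi')=0$; this changes no gradient.  Write
$h=\phi-\phi'$, and define
\[
 g=h\ \text{ off }U,\qquad
 g=\sum_{z\in J}\frac{m_z(h)}{m_z(b_z)}\,b_z\ \text{ on }U .
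\]
The function $g$ is determined by the frozen variables.  Adding it to
$\phi'$ moves the second affine space onto the first, and does not
change the internal variables of any cell in $U$.  After this shift,
couple the two conditional distributions optimally.  By uniqueness and
continuity of the optimal coupling, this is measurable in $s$ and in
the frozen variables.  The difference of the two coupled points is
$(f,\alpha)\in\cT$, where $f=h-g$ and $\alpha=A-A'$.

\subsubsection{The energy inequality}

Let $w\geq0$ be a nonrandom step function.  A \emph{test with weight
$w$} is a symmetric nonnegative operator on $\cT$ of the form
$(f,\alpha)\mapsto(\psi,w\alpha)$, where $\psi-wf$ is a step function.
Here a variable lying in a small cell is multiplied by the value of
$w$ on that cell.  Claim~\ref{cl:ot} applies to every test.

Sums over $e$ will run over the edges that touch $U$.  For
$e=(x,x')$ put $w_e=w(x)$, and define
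\[
 \cD_w(h)=\sum_e w_e|\nabla h(e)|^2,\qquad
 \err(e)=\nabla\psi(e)-w_e\nabla h(e).
\]
For the coordinates lying in $U$, put $u=y-y'$ and $\Delta=X-X'$, and
let $\langle\cdot,\cdot\rangle_w$ be the inner product weighted by
$w$.  Then $u(0)=0$ and $\dot u=\E\Delta$.

We evaluate the inequality of Claim~\ref{cl:ot} term by term.  By
\eqref{eq:V} the springs contribute at least
$\cD_w(h)-\Lambda\sum_e|\err(e)||\nabla h(e)|$.  Inside a small cell
of $U$ we have $\nabla\psi=w\nabla h$.  So the seminorms contribute
$-\sum_{B'}wN_{B'}(h)^2\geq-\frac12\cD_w(h)$.  The layers contribute
$\sum w\alpha^2$, and the last sum in $F$ contributes
$s^2|\Delta|_w^2-s\langle u,\Delta\rangle_w$.  At every stage
$|\Delta|_w^2\leq\cD_w(h)+\sum w\alpha^2$.  Therefore
\begin{equation}\label{eq:fixed-s}
 \E\Big[\tfrac14\cD_w(h)+(s^2+\tfrac14)|\Delta|_w^2
 -s\langle u,\Delta\rangle_w\Big]
 \leq\Lambda\,\E\sum_e|\err(e)||\nabla h(e)| .
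\end{equation}

To integrate this in $s$, let
\[
 \theta(s)=\frac{e^{-4\arctan2s}}{1+4s^2},\qquad
 \rho(s)=\frac{2\theta(s)}{1+s}.
\]
Then $-\dot\theta=2(1+s)\theta/(s^2+\frac14)$, and hence
\[
 (2\theta+s\rho)^2\leq16\theta^2=4\rho\,(s^2+\tfrac14)(-\dot\theta).
\]
This discriminant condition gives
\[
 \dot\theta|u|_w^2+2\theta\langle u,\Delta\rangle_w\leq
 \rho\big[(s^2+\tfrac14)|\Delta|_w^2-s\langle u,\Delta\rangle_w\big].
\]
The expectation of the left side is the derivative of
$\theta|u|_w^2$.  Fix $S<\infty$, and write
$\M[\,\cdot\,]=\int_0^S\E[\,\cdot\,]\,\rho(s)\,ds$, a measure of total
mass less than $2$.  From \eqref{eq:fixed-s} we obtain, for every
test,
\begin{equation}\label{eq:energy}
 \theta(S)|u(S)|_w^2+\tfrac14\M\,\cD_w(h)
 \leq\Lambda\,\M\sum_e|\err(e)||\nabla h(e)| .
\end{equation}
All terms are finite, and no constant below depends on $S$.

\subsubsection{The energy near $v$ is polylogarithmic}

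Let $0<\kappa\leq1$, and let $w$ be the step function that agrees with
$e^{-\kappa|x-v|/\ell}$ at the roots.  Over distances of order $\ell$
it changes by a factor $1+O(\kappa)$, and
$|\nabla w(e)|\leq C\kappa w_e/\ell$.  Our first test multiplies by
$w$ and then projects orthogonally onto $\cT$.  Thus
\[
 \psi=wf-\sum_z\beta_zb_z,\qquad
 \beta_z=\frac{\sum b_zw\bar f}{\sum b_z^2}
 =\frac{\sum b_z(w-w(z))\bar f}{\sum b_z^2},
\]
where the last equality uses $m_z(f)=0$.  For $e=(x,x')$,
\[
 \err(e)=-w_e\nabla g(e)+f(x')\nabla w(e)-\sum_z\beta_z\nabla b_z(e).
\]
We have $\cD(b_z)\leq C\ell^{d-2}$ and
$|\beta_z|^2\leq C\kappa^2w(z)^2\ell^{-d}\sum_{Q(z,\ell)}|f|^2$, so
\[
 \sum_e|\err(e)|^2/w_e\leq C\cD_w(g)+C\kappa^2\ell^{-2}\sum_xw|f|^2 .
\]
Since $m_z(f)=0$, applying \eqref{eq:poincare} on each $Q(z,12\ell)$
gives
\[
 \ell^{-2}\sum_xw|f|^2\leq C\cD_w(f)\leq C\cD_w(h)+C\cD_w(g).
\]
Now \eqref{eq:energy} and the Cauchy--Schwarz inequality yield
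\[
 \M\,\cD_w(h)\leq C\,\M\,\cD_w(g)+C\kappa^2\,\M\,\cD_w(h).
\]
Fix $\kappa$ so that $C\kappa^2\leq\frac12$; the choice does not
depend on $L$.

On the edges from $U$ to $\partial U$ we have
$w_e\leq e^{-\kappa(\log L)^2/3}$, which is at most $L^{-d-2}$ when
$L$ is large.  Comparing with \eqref{eq:N},
\[
 \cD_w(g)\leq C\ell^{d-2}\sum_z|m_z(h)|^2
 +CL^{-d-2}\sum_{\partial U}|h|^2
 \leq C(\log L)^{4d+1}N_B(h)^2 .
\]
By \eqref{eq:Nbound}, $\M\,N_B(h)^2\leq8k^2$.  Put
$\cE(r)=\M\,\cD_{Q(v,r)}(h)$.  As $w\geq e^{-2}$ on $Q(v,\ell)$, we
conclude that
\begin{equation}\label{eq:polylog}
 \cE(\ell)\leq Ck^2(\log L)^{4d+1}.
\end{equation}

\subsubsection{The energy cannot concentrate at $v$}\label{sec:hole}

Because $v$ is sheltered, $Q(v,\ell)$ lies in $U$ and meets no bump.
So $f=h$ there.  Let $10D\leq r\leq\ell/3$ and $Q=Q(v,3r)$.  Take a
step function $0\leq w\leq1$ that is $1$ on $Q(v,r)$, is $0$ outside
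$Q(v,2r)$, and has $|\nabla w|\leq C/r$.  Our second test is
\[
 \psi=w\,(f-c),\qquad c=\sum w\bar f\Big/\sum w .
\]
It maps $\cT$ into $\cT$.  It is symmetric and nonnegative, being the
operator of the quadratic form
$\sum w|\bar f-c|^2+\sum w|f-\bar f|^2+\sum w\alpha^2$.

Here $\err(e)=(h(x')-c)\nabla w(e)$.  The average $c$ has weights at
most $Cr^{-d}$, so $\sum_Q|h-c|^2\leq C\sum_Q|h-h_Q|^2$ by
\eqref{eq:poincare}.  Thus \eqref{eq:energy} gives
\begin{equation}\label{eq:cacc}
 \theta(S)|u(S)|_w^2+\cE(r)\leq
 C\Big(r^{-2}\,\M\sum_Q|h-h_Q|^2\Big)^{1/2}\cE(3r)^{1/2}.
\end{equation}

Averaging over nearly straight paths from $x$ to the other sites of
$Q$ gives the usual bound
\[
 |h(x)-h_Q|\leq C\sum_{e\subset Q}
 \frac{|\nabla h(e)|}{(1+\operatorname{dist}(x,e))^{d-1}} .
\]
The kernel has row and column sums at most $Cr$.  For $0<\delta<1$,
its sum over the edges in $Q(v,\delta r)$ is at most $C\delta r$.
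Apply Schur's test separately to these edges and to the rest:
\[
 r^{-2}\,\M\sum_Q|h-h_Q|^2\leq
 C\big(\delta\,\cE(\delta r)+\cE(3r)-\cE(\delta r)\big).
\]
If $\cE(3r)>0$, then by \eqref{eq:cacc} the ratio
$t=\cE(\delta r)/\cE(3r)$ satisfies $t^2\leq C_1(\delta+1-t)$, with
$C_1\geq1$ independent of $\delta$.  Take $\delta=1/(8C_1)$.  Then
$t>1-\delta$ would imply $t^2\leq\frac14$, which is impossible.  So
\[
 \cE(\delta r)\leq(1-\delta)\,\cE(3r)
 \qquad\text{for } 10D\leq r\leq\ell/3 .
\]
Iterating, $\cE(30D)\leq C\ell^{-\gamma}\cE(\ell)$ for some $\gamma>0$
that does not depend on $L$.

Finally use \eqref{eq:cacc} with $r=10D$, together with
\eqref{eq:poincare} and \eqref{eq:polylog}.  For $j$ lying in the
small cell of $v$ we get
\[
 \theta(S)\,u_j(S)^2\leq C\,\cE(30D)
 \leq Ck^2\ell^{-\gamma}(\log L)^{4d+1}.
\]
As $S\to\infty$ we have $S^2\theta(S)\to e^{-2\pi}/4$ and
$u_j(S)/S\to T_j(G)-T'_j(G')$.  The right side tends to $0$ as
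$L\to\infty$ with $k$ and $D$ fixed, and it does not depend on the
stage.  This proves Claim~\ref{cl:screen}. \qed

\section{Perfect Sampling of Gradient Fields}

The measures $\mu_n$ are tight.  Let $\mu$ be any subsequential limit,
and let $\eta$ denote a gradient field with distribution $\mu$.
Resampling finitely many heights from their conditional distribution
is an operation that depends continuously on finitely many gradients.
It preserves $\mu_n$ for large $n$, so it preserves $\mu$.  In
particular each component of $\eta(e)$ has a density.

\subsection{Using the layers}\label{sec:using-layers}

The layers and records depend on the field only through its gradients,
so they are defined under $\mu$ as well.  Almost surely no $2^mX_j$ is
an integer.  Hence the finite-volume pairs $(\Xi_m,X)$ converge in
distribution, along the subsequence, to the corresponding pair under
$\mu$.  (Coordinates that are not in use are set to zero.)

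Fix the stage $m$.  Use the labels to supply a fresh standard normal
$G_j$ for every possible coordinate.  Consider each view from a good
cube that occurs in some system, and choose one such system for it,
consistently with translations.  Let $T^B$ be the map of the system
chosen for the view from $B$.  Let $G^B$ agree with $G$ on the
coordinates lying in $B$ and be zero elsewhere.  To find the recorded
integer of coordinate $j$ we do the following.
\begin{code}
\item $v:=$ the first site of the cube or edge of $j$
\item For $k:=1,2,3,\ldots$
\item\s If a good cube $B$ of level $k$ shelters $v$, and $j$ lies in
 a cell of $\cP_{k-1}$
\item\s\s $t:=T^B_j(G^B)$
\item\s\s If $\lceil2^m(t-1/k)\rceil=\lceil2^m(t+1/k)\rceil$
 Then Return this integer
\end{code}

\begin{claim}\label{cl:stage}
Suppose that $\Xi_m$ has its distribution under $\mu$ and is
independent of $G$.  Then the procedure a.s.\ stops for every
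coordinate.  Its outputs together with $\Xi_m$ have the distribution
of $\Xi_{m+1}$ under $\mu$.
\end{claim}

\begin{proof}
In the volume $Q(0,n)$, draw $\Xi_m$, and let $\tilde X$ be the image
of $G$ under the map of the resulting system.  By
Claim~\ref{cl:flow}, $(\Xi_m,\tilde X)$ is distributed as $(\Xi_m,X)$.
By Claim~\ref{cl:screen},
\begin{equation}\label{eq:close}
 |\tilde X_j-T^B_j(G^B)|\leq1/k
\end{equation}
whenever $B\subset Q(0,n)$ and $j$ pass the first ``If'' above.

Take a limit in distribution of $(\Xi_m,G,\tilde X)$ along a further
subsequence.  In the limit $G$ is still independent of $\Xi_m$, and
$(\Xi_m,\tilde X)$ is distributed as $(\Xi_m,X)$ under $\mu$.  Views
are discrete and each $T^B$ is continuous, so \eqref{eq:close} is a
closed condition.  In the limit it therefore holds a.s.\ for all
eligible $B$ and $j$.

The site $v$ is sheltered at infinitely many levels.  Given the
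geometry, $\E N_B^2\leq1$ as in \eqref{eq:Nbound}, so
$\Pr[A_B>k]\leq3/k^2$.  By the Borel--Cantelli lemma all but finitely
many of the sheltering cubes are good.  Since $2^m\tilde X_j$ is not
an integer, \eqref{eq:close} shows that the procedure stops and
returns $\lceil2^m\tilde X_j\rceil$.
\end{proof}

The procedure commutes with translations, and before stopping it reads
finitely many entries of $\Xi_m$ and $G$.  The geometry $\Xi_0$ is
finitary.  By induction we obtain finitary records for all the stages,
with the correct joint distribution.

Each edge is used at all sufficiently late stages, and stage $m$
determines the components of its gradient to within $2^{-m}$.  So the
records define a field $\eta$ with distribution $\mu$, and every
$\eta(e)$ is approximable.  The procedure does not refer to the
subsequence.  All subsequential limits are therefore equal, and
$\mu_n\to\mu$.

\subsection{Using the multiparameter coupler}

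It remains to turn approximate values into exact ones.  As in
\citet{wilson}, we do this with Gibbs updates whose output does not
change when the input is slightly perturbed.  Since the heights are
defined only up to a constant, we update whole cells as rigid bodies.

Draw a fresh geometry, independent of the field just constructed.  For
$k=1,2,\ldots$ do the following in every cell $K$ that is newly formed
at level $k$.
\begin{code}
\item Measure heights from the site $\operatorname{root}(K)-e_1$,
 which is outside $K$
\item $\beta:=$ the heights of the sites adjacent to $K$, and the
 gradients inside
\item\s\s the cells of $\cP_{k-1}$ that make up $K$
\item $p_\beta:=$ the unnormalized conditional density of the heights
 of the roots
\item\s\s of these cells
\item Replace these root heights by $f(\beta)$, using a fresh coupler
 from \sref{poisson}
\item Keep the gradients inside the cells of $\cP_{k-1}$ unchanged
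\end{code}
By \eqref{eq:V}, $p_\beta$ is continuous and has a Gaussian upper
bound locally uniformly in $\beta$.  So Claim~\ref{cl:poisson}
applies.  The cells updated in one step are not adjacent, and thus
each step preserves $\mu$.

We show by induction that after step $k$ all gradients are
approximable, and those inside cells of $\cP_k$ are finitary.  The
parameter $\beta$ is a linear function of finitely many approximable
gradients, and it is independent of the fresh coupler.  So $f$ is
a.s.\ constant near $\beta$.  We can find $f(\beta)$ exactly by
enclosing $\beta$ in smaller and smaller balls until $f$ is constant
on one of them.

The new gradients inside $K$ are functions of $f(\beta)$ and of
gradients that were already finitary.  Each new gradient across the
boundary of $K$ differs from a finitary variable by an entry of
$\pm\beta$, so it is approximable.  The other gradients do not change.
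This completes the induction.

Once an edge lies inside a cell, its gradient never changes again.
This eventually happens to every edge.  So the fields converge, the
limit has distribution $\mu$, and each of its gradients is finitary.
This proves Theorem~\ref{thm:main}(a). \qed

\subsection{The coding radius is large}

We prove Theorem~\ref{thm:main}(b) by showing that a small radius
would make the covariances summable, and that they are not.  Let
$\eta_i(x)$ be the first component of $\eta((x,x+e_i))$, and let
$K_i(x)=\E[\eta_i(0)\eta_i(x)]$.  Suppose that some coding has
$\E[R^d\log(2+R)]<\infty$, and put $p_r=\Pr[R>r]$.

Split each of $\eta_i(0)$ and $\eta_i(x)$ according to whether its
coding radius exceeds $r$.  If $|x|>2r$, the two parts with small
radius are independent.  Since the variables have Gaussian tails, the
other parts give $|K_i(x)|\leq Cp_r\log(e/p_r)$.  Our assumption makes
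$\sum_rr^{d-1}p_r\log(e/p_r)$ finite.  So $K_i$ is summable, and the
spectral density $\hat K_i$ is continuous.

A gradient field satisfies $\nabla_j\eta_i=\nabla_i\eta_j$, and hence
\[
 \sin^2(\omega_j/2)\,\hat K_i(\omega)
 =\sin^2(\omega_i/2)\,\hat K_j(\omega).
\]
Take $j\neq i$, set $\omega_i=0$, and let $\omega\to0$ with
$\omega_j\neq0$.  This gives $\hat K_i(0)=0$.  Let $f(x)=f_0(x/n)$ for
a nonzero smooth $f_0$ of compact support, and let
$Z=\sum_{x,i}\nabla_if(x)\,\eta_i(x)$.  The Fourier transform of
$\nabla f$ concentrates at $0$, so $\E Z^2=o(\cD(f))$ as $n\to\infty$.

Now let $W=\sum_e\nabla f(e)\,\partial_1V(\eta(e))$.  Integrating by
parts in the heights on the support of $f$ gives $\E[ZW]=\cD(f)$ and
$\E W^2\leq\Lambda\cD(f)$.  Hence $\E Z^2\geq\cD(f)/\Lambda$, a
contradiction. \qed

\subsection{Possible extensions}

The most natural next case is a nonzero tilt.  All stages after the
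first rely only on the hard bounds $N_B\leq A_B$.  The difficulty is
in \eqref{eq:Nbound} at stage $0$.  Without symmetry, each layer that
we observe moves the mean of the field slightly, and we have no
uniform bound on the sum of these effects.

Our proof also does not cover potentials with unbounded second
derivative, such as $t^2+t^4$.  And it would be interesting to know
how close a coding can come to the limit set by
Theorem~\ref{thm:main}(b), for instance whether
$\Pr[R>r]=r^{-d+o(1)}$ is possible.

\end{document}
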